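# Understanding the Price of Sparsity in Feature Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing projects feature vectors from $\mathbb R^n$ into $\mathbb R^m$ with a sparse Johnson–Lindenstrauss (JL) transform, which has $s$ nonzero entries per column. Jagadeesan (NeurIPS '19) determined how increasing $s$ helps to preserve the norm of one vector. The purpose of hashing, however, is to train a model on the projected features, and there the benchmark is a dense Gaussian projection.

We show that for every fixed $s\ge3$ and every data set, sparse JL attains the Gaussian error bound with only a factor $1+1/(s-1)^2+o(1)$ more dimensions. The coefficient $1/(s-1)^2$ cannot be lowered below $1/(s^2-1)$, and no finite coefficient works for $s\le2$. The price of sparsity is therefore $(1+O(1/s))/s^2$, or about 2% at $s=8$. The result covers ridge regression, logistic regression and low-rank approximation, with no incoherence or conditioning assumption.

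## 1 Introduction

Feature hashing, introduced by Weinberger et al. [22], lets a learner work with $m$ buckets in place of $n\gg m$ features. Each feature is sent, with random signs, to $s$ buckets, so the projection time is linear in $s$. A practitioner choosing $s$ needs to know how many extra buckets this saving in time will cost.

### Random Projections

Let $\Sigma\succeq0$ be the $n\times n$ second moment matrix of the features. After projecting by an $m\times n$ matrix $A$, the available linear predictors are $A^\top z$ for $z\in\mathbb R^m$. For a ridge parameter $\lambda\ge0$, define the positive semidefinite matrix $\mathrm{Err}_\lambda(A)$ by
$$w^\top \mathrm{Err}_\lambda(A)\,w=\min_{z\in\mathbb R^m}\Big\{(w-A^\top z)^\top\Sigma\,(w-A^\top z)+\lambda\|z\|^2\Big\}.$$
This is the optimal ridge objective for the target $w$. Without projection, $\mathrm{Err}_\kappa(I)=\kappa\Sigma(\Sigma+\kappa I)^{-1}$.

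The ridge leverage scores and the effective dimension are
$$\theta_i=[\Sigma(\Sigma+\kappa I)^{-1}]_{ii},\qquad d=\sum_i\theta_i.$$
A Gaussian projection acts like an increase in the ridge parameter. Under regularity conditions on $\Sigma$, it satisfies [7, 15]
$$\mathbb E\,\mathrm{Err}_\lambda(A)\approx\mathrm{Err}_\kappa(I)\qquad\text{when}\qquad\lambda=\kappa(1-d/m).\tag{1}$$

### Connection to Feature Hashing

Feature hashing with $s$ hash functions is the sparse JL transform of Kane and Nelson [14]. Freksen, Kamma and Larsen [10] for $s=1$, and Jagadeesan [13] for general $s$, found the largest $\ell_\infty$-to-$\ell_2$ ratio at which it preserves the norm of a fixed vector. These results do not give (1), because the trained predictor depends on $A$.

The usual remedy is to preserve an entire $d$-dimensional subspace. For constant $s$, this takes $d^{1+O(1/s)}$ dimensions, up to logarithms [5, 16]. Heidary [11] achieves $O(d)$ dimensions with $s=O(\log d)$. Camaño et al. [4] observed that a lower bound on the smallest singular value, called an *injection*, already gives constant-factor guarantees. Beretta et al. [2] obtain injections with $m=O(d)$ and $s=O(\sqrt{\log d})$.

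### Moving to Constant Sparsity

This route cannot reach constant $s$. Huang, Rudelson and Tikhomirov [12] proved that sparse JL with constant $s$ and $m=O(d)$ is not an injection with a constant lower bound. Moreover, injectivity alone does not imply $1+\epsilon$ relative error [20]. Sharp Gaussian formulas are known for some sparse sketches, but those sketches use the leverage scores of the data [8].

Experiments nevertheless find that very sparse oblivious sketches behave almost exactly like Gaussian ones [4, 9]. We prove that they meet the Gaussian benchmark up to a small overhead, and we determine that overhead.

### Main Results

Under a Gaussian projection, feature $i$ uses $\theta_i$ dimensions. We show that hashing adds at most $\theta_i^2/(s-1)^2$. Define
$$d_s=\sum_{i=1}^n\Big(\theta_i+\frac{\theta_i^2}{(s-1)^2}\Big).$$

**Theorem 1.1.** *For every $s\ge3$ and $\epsilon>0$, there are $c,m_0>0$ with the following property. Let $A$ have the block sparse JL distribution (Section 1.1) with sparsity $s$ and dimension $m\ge m_0$. Let $n$, $\Sigma\succeq0$ and $\kappa>0$ be arbitrary, subject to $d_s\le(1-\epsilon)m$. Then there is an event $\mathcal E$ of probability at least $1-m^{-c}$ such that*
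$$\mathbb E\big[\mathrm{Err}_\lambda(A)\,1_{\mathcal E}\big]\preceq(1+m^{-c})\,\mathrm{Err}_\kappa(I)\qquad\text{for all }\;0\le\lambda\le\kappa(1-d_s/m).$$

**Theorem 1.2.** *Replace the coefficient $1/(s-1)^2$ in $d_s$ by $\omega\ge0$. Then Theorem 1.1 is false if $s\ge3$ and $\omega<1/(s^2-1)$. For $s\le2$, it is false for every $\omega$.*

The asymptotic worst-case overhead in dimension thus lies in the following ranges.

| $s$ | 1, 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| at most | | 1/4 | 1/9 | 1/49 | 1/225 |
| at least | unbounded | 1/8 | 1/15 | 1/63 | 1/255 |

Flatness in the sense of [13] is not required, but it helps. If every vector in the span of the data has $\ell_\infty$-to-$\ell_2$ ratio at most $v$, then $\theta_i\le v^2$, and the overhead is at most $v^2/(s-1)^2$.

**Corollary 1.3.** *Let $A$ be as in Theorem 1.1, and put $m'=(1-\epsilon)m/(1+(s-1)^{-2})$. Each of the following holds for some event $\mathcal E$ of probability at least $1-m^{-c}$.*

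*(a) (Smooth losses.) Let $\Sigma,\kappa,\lambda$ be as in Theorem 1.1. Suppose that $F\ge0$ satisfies $F(w+h)\le F(w)+\nabla F(w)^\top h+h^\top\Sigma h$ for all $w,h$. Then*
$$\mathbb E\Big[1_{\mathcal E}\inf_z\{F(A^\top z)+\lambda\|z\|^2\}\Big]\le(1+m^{-c})\min_w\{F(w)+\kappa\|w\|^2\}.$$

*(b) (Randomized SVD.) Let $X$ have $n$ columns, and let $P$ project onto the range of $XA^\top$. If $X_r$ is a best rank-$r$ approximation of $X$, with $r<\min(m',\operatorname{rank}X)$, then*
$$\mathbb E\big[1_{\mathcal E}\|X-PX\|_F^2\big]\le(1+m^{-c})\Big(1+\frac r{m'-r}\Big)\|X-X_r\|_F^2.$$

*(c) (Inverse covariance.) If $V$ has $r<m'$ orthonormal columns, then $AV$ has full column rank on $\mathcal E$, and*
$$\mathbb E\big[1_{\mathcal E}(V^\top A^\top AV)^{-1}\big]\preceq(1+m^{-c})\frac{m'}{m'-r}\,I.$$

Part (a) includes logistic regression, with $\Sigma$ equal to one eighth of the second moment matrix. For Gaussian matrices, the corresponding factors in (b) and (c) are $1+r/(m-r-1)$ [6] and $m/(m-r-1)$.

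### 1.1 Preliminaries

Split the $m=sb$ rows into $s$ blocks of size $b$. In the **block sparse JL distribution**, also called SparseStack, $A=s^{-1/2}[a_1,\dots,a_n]$. Each column $a_i$ has one uniformly placed random sign in each block, and all choices are independent. We write $i\in r$ when $a_i$ is nonzero in row $r$, and we set $k=s-1$.

Constants $C$ and $O(\cdot)$ depend only on $s$ and $\epsilon$, and $m$ is sufficiently large. We use a temporary regularizer $\tau=m^{-c_0}$. The notation $O^*(x)$ means $O(\tau^{-C_0}x)$, where the exponent $C_0$ does not depend on $c_0$. We write $\mathrm{negl}$ for a quantity that is $O^*(m^{-1/4})$, and we choose $c_0>0$ so small that every such quantity below is at most $\tau$.

We write $\|\cdot\|_*$ for the trace norm. We often use the following case of Jensen's inequality:
$$\mathbb E\frac1{h+Z}\le\frac1{h+1/\mathbb E[Z^{-1}]}\qquad(h\ge0,\ Z>0).\tag{2}$$

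### 1.2 Proof Techniques

Since the smallest singular value is not bounded below by a constant, we analyze the expected inverse directly. Each bucket has a *noise level* $R$, caused by the features in it. A feature is then observed with precision equal to the sum of $1/R$ over its $s$ buckets. Removing a column bounds the inverse in terms of the law of $R$. Removing a row bounds the law of $R$ in terms of the inverse.

Closing this loop with $\mathbb ER$ alone gives an overhead of order $1/s$. We close it with a shifted harmonic mean of $R$, for which the terms of order $1/s$ cancel.

Recursions of this type belong to the cavity method for sparse random matrices [3, 19], and comparison with a diagonal matrix is in the spirit of freeness over the diagonal [1]. To remove the regularizer, we separate light from heavy coordinates using fresh rows, as Beretta et al. [2] do with two independent halves of the sketch. We then peel the heavy coordinates, as in Price's set query algorithm [18]. We can spare only a vanishing fraction of the rows for this step.

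Section 2 states the key lemmas, and Section 3 derives Theorem 1.1. The remaining proofs are in the Appendix.

## 2 Sketch of Bounding the Inverse of $G$

Let $U$ be a matrix with rows $u_1^\top,\dots,u_n^\top$ and $U^\top U\preceq I$. Put $\theta_i=\|u_i\|^2$, and discard any zero rows. Assume that $\rho:=1-d_s/m\ge\epsilon$, so that $\sum_i\theta_i\le m$. Define
$$Y=\sum_ia_iu_i^\top,\qquad\Lambda=s\rho(I-U^\top U)+\tau I,\qquad G=\Lambda+Y^\top Y,\qquad\Pi=I-YG^{-1}Y^\top.$$
Then $0\prec\Pi\preceq I$. Let $y_r^\top$ be row $r$ of $Y$, and let $G_{-D}$ be $G$ with the rows in $D$ omitted from $Y$. The noise level of row $r$ is
$$R_r=1/\Pi_{rr}=1+y_r^\top G_{-r}^{-1}y_r.$$

### 2.1 Bounding $\mathbb E\,G^{-1}$

We work in a slightly more general **thinned model**. A fixed set of $\beta b$ rows in each block is *dead*, and the entries of the $a_i$ in these rows are set to zero. We allow $0\le\beta\le\tau^{0.55}$. We use the following notation in this model:

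- $R$ has the law of $R_r$ for a live row $r$, and $\mu=\mathbb ER\le1+s/\tau$.
- $S_j$ is a sum of $j$ independent variables, each equal to $0$ with probability $\beta$ and otherwise distributed as $1/R$.
- $g_i$ is the value of $u_i^\top G^{-1}u_i$ when $a_i$ is replaced by zero.
- $\gamma_i$ is the expectation of $u_i^\top G^{-1}u_i$ when only the entry of $a_i$ in one fixed block is replaced by zero.

The first lemma comes from removing columns.

**Lemma 2.1.** *Suppose that $1/\rho\le N=O^*(1)$ and that $\mathbb E[j/(\tau+S_j)]\le N$ for $j\in\{k,s\}$. Put $h_i=s(1-\theta_i)/(N\theta_i)$. Then*
$$\mathbb EG^{-1}\preceq\Big(\frac Ns+\mathrm{negl}\Big)I,\qquad\mathbb Eg_i\le\frac1{h_i+\tau}+\theta_i\,\mathrm{negl},\qquad\gamma_i\le\frac{N\theta_i}{s-\theta_i}+\theta_i\,\mathrm{negl}.$$

The second comes from removing rows. It involves the shifted harmonic mean $M\in[1,\mu]$, defined by
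$$q=\frac\mu{k-1},\qquad H=\frac1{\mathbb E[(R+q)^{-1}]},\qquad M=H-q.$$

**Lemma 2.2.** *We have*
$$\mu-1\le\frac1b\sum_i\gamma_i+\mathrm{negl},\qquad M-1\le\frac1b\sum_i\frac{H\gamma_i}{H+\gamma_i}+\mathrm{negl}.$$

The third explains the choice of $q$.

**Lemma 2.3.** *If $R_1,R_2,\dots$ are independent copies of $R$, then $\mathbb E\big[j/\sum_{l\le j}R_l^{-1}\big]\le M$ for $j\in\{k,s\}$.*

*Proof.* Let $\varphi_l=H/(R_l+q)$, which has mean $1$. For $l\le k$, define
$$w_l=\varphi_l-\frac1{k-1}\sum_{l'\le k,\ l'\ne l}(\varphi_{l'}-1).$$
These weights sum to $k$, so Cauchy–Schwarz gives $k^2\le(\sum_lR_l^{-1})(\sum_lw_l^2R_l)$. By independence,
$$\mathbb E\frac k{\sum_{l\le k}R_l^{-1}}\le\mathbb E[w_1^2R_1]=\mathbb E[\varphi_1^2R_1]+q(\mathbb E\varphi_1^2-1)=H-q.$$
The case $j=s$ follows from the convexity of $1/x$, since a mean of $s$ numbers is the average of their means over $k$-subsets. ∎

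### 2.2 Removing the Regularizer

**Lemma 2.4.** *In the model with no dead rows, $G\succeq\tau^{0.97}I$ with probability $1-O(\tau^{0.6})$.*

On this event, subtracting $\tau I$ changes $G$ only by a factor $1-o(1)$. This is why Theorem 1.1 needs no assumption on the spectrum of $\Sigma$.

## 3 Proof of Main Result from the Inverse Bounds

We first combine Lemmas 2.1–2.3.

**Lemma 3.1.** *The hypotheses of Lemma 2.1 hold for some $N\le(1+O(\tau^{0.1}))/\rho$. Moreover, $\mu=O(1)$.*

*Proof.* Take
$$N=\max\big(1/\rho,\;M+s^2\beta\mu+s\beta^2/\tau\big).$$
To bound $\mathbb E[j/(\tau+S_j)]$, separate the cases where none, some, or all of the $j\ge2$ summands are dead. They contribute at most $M$ (by Lemma 2.3), $s^2\beta\mu$, and $s\beta^2/\tau$, respectively. Hence Lemma 2.1 applies.

Write $\bar\theta=\sum_i\theta_i/m\le1-\rho$. Lemmas 2.1 and 2.2 give
$$\mu\le1+\frac sk\,\bar\theta N+\mathrm{negl}\le3N.\tag{3}$$
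We are done if $N=1/\rho$. Otherwise, (3) shows that $(1-O(\tau^{0.1}))N\le M\le N$. It then suffices to prove
$$M-1\le(1-\rho)N+\mathrm{negl},\tag{4}$$
since (4) gives $\rho N\le1+O(\tau^{0.1})N$.

If $M-1\le\bar\theta N$, then (4) holds. If not, (3) gives $\mu\le sM/k$, and so
$$\frac qH=\frac\mu{(k-1)M+\mu}\le\frac s{k(k-1)+s}=\frac s{k^2+1}.$$
Also, $N/H\ge M/H=1-q/H$. The second inequality of Lemma 2.2 now yields
$$M-1\le\frac1b\sum_i\frac{N\theta_i}{s-\theta_i+\theta_iN/H}+\mathrm{negl}\le\frac Nm\sum_i\frac{\theta_i}{1-\theta_i/(k^2+1)}+\mathrm{negl}.$$
Each term of the last sum is at most $\theta_i+\theta_i^2/k^2$, which proves (4). ∎

*Proof of Theorem 1.1.* Take $\beta=0$, let $G_0=G-\tau I$, and let $\mathcal E$ be the event in Lemma 2.4. On $\mathcal E$, we have $G_0\succeq(1-\tau^{0.03})G$. By Lemmas 2.1 and 3.1, for a suitable $c>0$,
$$\mathbb E[G_0^{-1}1_{\mathcal E}]\preceq\frac{1+m^{-c}}{s\rho}\,I.\tag{5}$$

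Apply this to $U=\Sigma^{1/2}(\Sigma+\kappa I)^{-1/2}$, whose squared row norms are the ridge leverage scores. Since $\mathrm{Err}_\lambda(A)$ increases with $\lambda$, we may take $\lambda=\rho\kappa$. Then
$$\mathrm{Err}_\lambda(A)=\lambda\Sigma^{1/2}\big(\lambda I+\Sigma^{1/2}A^\top A\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}=s\rho\kappa\,UG_0^{-1}U.$$
The theorem follows from (5) and $\kappa U^2=\mathrm{Err}_\kappa(I)$. ∎

## References

1. B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, C. Male. Freeness over the diagonal for large random matrices. *Ann. Probab.*, 2021.
2. L. Beretta, S. Bombari, M. Glasgow, R. Meyer, K. Shin, D. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867.
3. C. Bordenave, M. Lelarge. Resolvent of large random graphs. *Random Struct. Algorithms*, 2010.
4. C. Camaño, E. Epperly, R. Meyer, J. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189.
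5. M. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
6. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
7. M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections. *NeurIPS*, 2020.
8. M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.
9. E. Epperly, R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
10. C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.
11. D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
12. H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.
13. M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.
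14. D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.
15. D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 2024.
16. J. Nelson, H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
17. R. Arratia, L. Goldstein, F. Kochman. Size bias for one and all. *Probab. Surveys*, 2019.
18. E. Price. Efficient sketches for the set query problem. *SODA*, 2011.
19. T. Rogers, I. Pérez Castillo, R. Kühn, K. Takeda. Cavity approach to the spectral density of sparse symmetric random matrices. *Phys. Rev. E*, 2008.
20. A. Townsend, C. Wang. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215.
21. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

# APPENDIX

Appendix A proves Theorem 1.2 and Corollary 1.3. Appendix B collects perturbation and concentration bounds. Appendices C, D and E prove Lemmas 2.1, 2.2 and 2.4.

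## A Discussion of Theoretical Results

Theorem 1.1 is uniform in the data but asymptotic in $m$, and we have not optimized $c$ or $m_0$. It concerns the block distribution and the optimal value of the objective. We conjecture that $1/(s^2-1)$ is the exact coefficient for every $s\ge3$, but we do not prove this.

*Proof of Theorem 1.2.* Take a small constant $t>0$, and set
$$n=\lfloor tm\rfloor,\qquad\Sigma=LI,\qquad\lambda=1,\qquad\kappa=\frac1{1-(1+\omega)t}.$$
The modified theorem would give $\mathbb E[(L^{-1}I+A^\top A)^{-1}1_{\mathcal E}]\preceq(1+o(1))\kappa I$, uniformly in $L$.

Suppose that $s\le2$. There are at most $m^2$ possible columns, so two columns coincide with probability at least $1-e^{-t^2/2}-o(1)$. The inverse then has trace at least $L$. Taking $L$ large gives a contradiction.

Suppose that $s\ge3$, and take $L=m$. The $(1,1)$ entry of the inverse is always at least $1-o(1)$. With probability $1-e^{-s^2t}+o(1)$, some other column shares exactly one row with the first. The corresponding $2\times2$ principal submatrix then shows that this entry is at least $s^2/(s^2-1)-o(1)$. Hence
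$$1+\frac{1-e^{-s^2t}}{s^2-1}\le\frac1{1-(1+\omega)t}.$$
Letting $t\to0$ gives $\omega\ge1/(s^2-1)$. ∎

*Proof of Corollary 1.3.* For (a), let $Q$ be the quadratic upper bound on $F$ at a minimizer of $F(w)+\kappa\|w\|^2$. Since $Q\ge F\ge0$, it has the form $Q(w)=Q_0+(w-w_0)^\top\Sigma(w-w_0)$ with $Q_0\ge0$. The hashed optimum is at most $Q_0+w_0^\top\mathrm{Err}_\lambda(A)w_0$. The unhashed optimum equals $Q_0+w_0^\top\mathrm{Err}_\kappa(I)w_0$. Theorem 1.1 compares the two.

For (b), take $\Sigma=X^\top X$, $\lambda=0$ and $\kappa=\|X-X_r\|_F^2/(m'-r)$. Then $d\le r+\|X-X_r\|_F^2/\kappa=m'$, so $d_s\le(1-\epsilon)m$. Take traces in Theorem 1.1, using $\operatorname{tr}\mathrm{Err}_0(A)=\|X-PX\|_F^2$ and $\operatorname{tr}\mathrm{Err}_\kappa(I)=\kappa d$.

For (c), apply (5) with $U=V$, for which $\rho\ge\max(\epsilon,1-r/m')$. ∎

## B Useful Perturbation and Concentration Bounds

Single out a column $a=a_i$, write $u=u_i$, and let $Y=Y^0+au^\top$. Define $G^0$ and $\Pi^0$ from $Y^0$, with the same $\Lambda$. Put
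$$g=u^\top(G^0)^{-1}u,\quad\zeta=Y^0(G^0)^{-1}u,\quad p=\Pi^0a,\quad\alpha=a^\top\zeta,\quad\pi=a^\top p,\quad\Delta=(1+\alpha)^2+g\pi.$$
We add a subscript $i$ when needed. Note that $\|\zeta\|^2\le g\le\theta_i/\tau$ and $\|p\|^2\le\pi\le s$. Since $\mathbb E\,aa^\top\preceq I/b$, we also have $\mathbb E\alpha^2\le\theta_i/(\tau b)$.

**Lemma B.1.** *(a) Suppose that $e=Yx+z^0+at$ and $\Lambda x+Y^\top e=\ell$, for vectors $x,z^0,\ell$ and a scalar $t$. Put $\xi=t+u^\top x$, $f=a^\top e$ and $e^0=\Pi^0z^0+Y^0(G^0)^{-1}\ell$. Then*
$$(1+\alpha)f=a^\top e^0+\pi\xi.\tag{6}$$

*(b) We have $u^\top G^{-1}u=g/\Delta$, $\;1/\Delta=O^*(1)$, and*
$$\Pi=\Pi^0-\Delta^{-1}\big[g\,pp^\top+(1+\alpha)(p\zeta^\top+\zeta p^\top)-\pi\zeta\zeta^\top\big].\tag{7}$$

*(c) Both $\|\Pi-\Pi^0\|_*$ and $\|G^{-1}-(G^0)^{-1}\|_*$ are $O^*(\sqrt{\theta_i})$.*

*Proof.* The hypotheses of (a) say that $G^0x=\ell-(Y^0)^\top(z^0+a\xi)-uf$. Substituting for $x$ gives
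$$e=e^0+p\xi-\zeta f,\qquad(1+\alpha)\xi+gf=t+u^\top(G^0)^{-1}\ell-\zeta^\top z^0.$$
The first equation implies (6).

The second equation and (6) form a linear system in $(\xi,f)$ with determinant $\Delta$. Solving it with $(z^0,t,\ell)=(0,0,u)$ gives $u^\top G^{-1}u=g/\Delta$. Solving it with $t=0$ and $\ell=0$, so that $e=\Pi z^0$, gives (7). Since $G^0\preceq2G+2s\,uu^\top\preceq(2+2s/\tau)G$, we get $1/\Delta\le2+2s/\tau$.

Part (c) follows from (7) and the identity
$$(G^0)^{-1}-G^{-1}=G^{-1}(Y^\top au^\top+ua^\top Y^0)(G^0)^{-1},$$
where $\|G^{-1}Y^\top\|$ and $\|Y^0(G^0)^{-1}\|$ are at most $\tau^{-1/2}$. ∎

**Lemma B.2.** *(a) The empirical law of $\Pi_{rr}$ over the live rows of a block has expected Wasserstein-1 distance $\mathrm{negl}$ from the law of $1/R$. This remains true if entries of at most two columns are set to zero.*

*(b) Suppose that column $i$ keeps only its entries in $j$ fixed blocks, and that at most one other column is set to zero. Then $\pi_i$ can be coupled with a copy of $S_j$, independent of the other columns, so that*
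$$\mathbb E|\pi_i-S_j|=\mathrm{negl},\qquad\mathbb E\Big|u_i^\top G^{-1}u_i-\frac{g_i}{1+g_iS_j}\Big|=\theta_i\,\mathrm{negl}.$$

*Proof.* By Lemma B.1(c), changing column $l$ moves the empirical mean of a 1-Lipschitz function by $O^*(\sqrt{\theta_l}/m)$. The Efron–Stein inequality bounds the variance of this mean by $O^*(1/m)$.

The Wasserstein distance is the $L^1$ distance between distribution functions on $[0,1]$. Averaging both functions over windows of length $\delta$ changes it by at most $2\delta$. Each averaged value is the mean of a $\delta^{-1}$-Lipschitz function. Taking $\delta=m^{-1/4}$ proves the first claim in (a). Altering two columns adds only $O^*(1/m)$.

For (b), condition on the other columns. The off-diagonal part of $\pi_i=a^\top\Pi^0a$ has second moment at most $2\|\Pi^0\|_F^2/b^2=O(1/m)$. The diagonal part is a sum of $j$ independent variables, each zero with probability $\beta$ and otherwise drawn from an empirical law as in (a). Couple each one optimally to a summand of $S_j$. The conditional law of $S_j$ is fixed, so $S_j$ is independent of the other columns. Finally,
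$$\Big|\frac g\Delta-\frac g{1+gS_j}\Big|=O^*(\theta_i)\big(|\alpha|+|\pi-S_j|\big).\qquad∎$$

We also use the intrinsic matrix Bernstein inequality [21, Theorem 7.7.1]. Let $X_l$ be independent, centered, symmetric matrices with $\|X_l\|\le\delta$ and $\sum_l\mathbb EX_l^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+\delta/3$,
$$\mathbb P\Big[\Big\|\sum_lX_l\Big\|\ge t\Big]\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\delta t/3}\Big).$$
Suppose that $z_l$ are independent vectors with $\|z_l\|^2\le\delta$, and that $Z=\sum_l\mathbb Ez_lz_l^\top$ satisfies $Z\preceq I$ and $\operatorname{tr}Z\le m$. Take $V=\delta(Z+vv^\top)$ for any unit vector $v$. For small $\delta$, this gives
$$\mathbb P\Big[\Big\|\sum_lz_lz_l^\top-Z\Big\|\ge0.1\Big]\le8(m+1)e^{-\Omega(1/\delta)}.\tag{8}$$

## C Proof of Lemma 2.1

We prove the following comparison. If $\Lambda'\succeq0$ and $\Lambda\succeq\Lambda'+\tau U^\top U$, and the inverse below has norm $O^*(1)$, then
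$$\mathbb EG^{-1}\preceq\Big(\Lambda'+\frac sNU^\top U\Big)^{-1}+\mathrm{negl}\cdot I.\tag{9}$$
The proof applies equally when one row of $U$ is omitted and $\Lambda$ is kept unchanged.

Multiply each column $a_i$ by an independent sign $\sigma_i$, which does not change the distribution. Let $\mathbf A=[\sigma_1a_1,\dots,\sigma_na_n]$, and let $\mathbb E_\sigma$ average over these signs only. Let $W$ be the diagonal matrix with entries $W_i=\mathbb E_\sigma\pi_i$.

**Step 1: the signs barely affect $\pi_i$.** The value $\pi_i$ does not depend on $\sigma_i$. For $l\ne i$, apply (7) to column $l$ in the system without column $i$, and put $P=a_i^\top p_l$ and $Z=a_i^\top\zeta_l$. Flipping $\sigma_l$ negates $\alpha_l$ and $P$, and fixes $g_l$, $\pi_l$ and $Z$. The squared change in $\pi_i$ is therefore
$$O^*\big(\alpha_l^2(P^2+Z^2)+P^2Z^2\big).$$
Both terms have expectation $O^*(\theta_l/m^2)$. For the first, average over $a_i$ and then $a_l$. For the second, use the opposite order. By Efron–Stein,
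$$\mathbb E\operatorname{Var}_\sigma\pi_i=O^*(1/m).\tag{10}$$

**Step 2: averaging over signs gives a nearly diagonal operator.** Define a symmetric matrix $\mathcal W$ by
$$t^\top\mathcal Wt=\min_{x=x(\sigma):\ \mathbb E_\sigma x=0}\ \mathbb E_\sigma\big[\|\mathbf A(t+Ux)\|^2+x^\top\Lambda x\big].$$
The choice $x=0$ shows that $0\preceq\mathcal W\preceq sI$.

Let $x$ be the minimizer for a unit vector $t'$, and put $\xi=t'+Ux$, $e=\mathbf A\xi$ and $f=\mathbf A^\top e$. Then
$$\mathcal Wt'=\mathbb E_\sigma f,\qquad\mathbb E_\sigma\|e\|^2\le s,\qquad\mathbb E_\sigma\|\xi\|^2=O^*(1).$$
Optimality says that $\ell=\Lambda x+Y^\top e$ does not depend on $\sigma$. Hence the vector $e^0$ in (6) for column $i$ does not depend on $\sigma_i$, and its term averages to zero. This leaves
$$\big((\mathcal W-W)t'\big)_i=\mathbb E_\sigma\big[(\pi_i-W_i)\xi_i-\alpha_if_i\big].$$

Let $L=\max_r\sum_{i\in r}\theta_i$. Then $\sum_i\theta_if_i^2\le sL\|e\|^2$, and $\mathbb EL=O(\log m)$ by a Chernoff bound. Pair the last display with a vector $t$, apply Cauchy–Schwarz, and maximize over $t'$. Since $\mathcal W-W$ is symmetric,
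$$\|(\mathcal W-W)t\|\le O^*(1)\Big[\Big(\sum_it_i^2\operatorname{Var}_\sigma\pi_i\Big)^{1/2}+\Big(L\sum_it_i^2\,\mathbb E_\sigma\alpha_i^2/\theta_i\Big)^{1/2}\Big].$$
Suppose that $|t_i|\le|\phi_i|/\tau$ for a deterministic vector $\phi$. By (10) and the bound on $\mathbb E\alpha_i^2$,
$$\mathbb E\|(\mathcal W-W)t\|\le\mathrm{negl}\cdot\|\phi\|.\tag{11}$$

**Step 3: proof of (9).** Fix a unit vector $v$, and define
$$x^*=\Big(\Lambda'+\frac sNU^\top U\Big)^{-1}v,\qquad\phi=\frac sNUx^*,\qquad t=(W+\tau I)^{-1}\phi.$$
Then $v=\Lambda'x^*+U^\top(\mathcal W+\tau I)t-U^\top(\mathcal W-W)t$.

In the formula $v^\top G^{-1}v=\max_x(2v^\top x-x^\top Gx)$, split $x$ into its $\sigma$-mean and a centered part. With $\bar x=\mathbb E_\sigma G^{-1}v$, which has norm at most $1/\tau$, we obtain
$$\begin{aligned}\mathbb E_\sigma v^\top G^{-1}v&=2v^\top\bar x-\bar x^\top(\Lambda+U^\top\mathcal WU)\bar x\\&\le2v^\top\bar x-\bar x^\top\Lambda'\bar x-(U\bar x)^\top(\mathcal W+\tau I)U\bar x\\&\le(x^*)^\top\Lambda'x^*+t^\top(\mathcal W+\tau I)t+2\tau^{-1}\|(\mathcal W-W)t\|.\end{aligned}$$
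The last line completes two squares. By (11),
$$\mathbb E\,v^\top G^{-1}v\le(x^*)^\top\Lambda'x^*+\sum_i\phi_i^2\,\mathbb E\frac1{W_i+\tau}+\mathrm{negl}.$$
Jensen's inequality and Lemma B.2(b) give
$$\mathbb E\frac1{W_i+\tau}\le\mathbb E\frac1{\pi_i+\tau}\le\frac Ns+\mathrm{negl}.$$
Thus $\mathbb E\,v^\top G^{-1}v\le v^\top x^*+\mathrm{negl}$, which is (9).

**Step 4: the three conclusions.** Since $N\ge1/\rho$, we may take $\Lambda'=\frac sN(I-U^\top U)$. This gives the first conclusion.

For the second, omit row $i$ of $U$ and add $\tau u_iu_i^\top$ to this $\Lambda'$. The matrix being inverted in (9) becomes $\frac sN(I-u_iu_i^\top)+\tau u_iu_i^\top$. The quadratic form of its inverse at $u_i$ is $1/(h_i+\tau)$.

For the third, Lemma B.2(b), concavity in $g_i$, and (2) give
$$\gamma_i\le\mathbb E\frac1{h_i+\tau+S_k}+\theta_i\,\mathrm{negl}\le\frac1{h_i+k/N}+\theta_i\,\mathrm{negl}=\frac{N\theta_i}{s-\theta_i}+\theta_i\,\mathrm{negl}.\qquad∎$$

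## D Proof of Lemma 2.2

We derive an approximate form of the size-bias identity for compound Poisson laws [17].

Fix $i$, and let tildes denote the system in which column $i$ has no entry in block 1. Put $\tilde g_i=u_i^\top\tilde G^{-1}u_i$, so that $\mathbb E\tilde g_i=\gamma_i$. For a live row $r$ of block 1, put $\chi_r=u_i^\top\tilde G_{-r}^{-1}\tilde y_r$. The Sherman–Morrison formula gives
$$\chi_r=\tilde R_r\,u_i^\top\tilde G^{-1}\tilde y_r,\qquad g_{i,r}:=u_i^\top\tilde G_{-r}^{-1}u_i=\tilde g_i+\chi_r^2/\tilde R_r.$$

We first bound $\chi_r$. We have $\sum_r(u_i^\top\tilde G^{-1}\tilde y_r)^2\le\theta_i/\tau$ and $\tilde R_r\le1+\|\tilde y_r\|^2/\tau$. Khintchine's inequality gives
$$\mathbb E\|\tilde y_r\|^8\le C\,\mathbb E\Big(\sum_{l\in r}\theta_l\Big)^4=O(1),$$
because the sum has independent terms in $[0,1]$ and mean at most $s$. Therefore $\mathbb E\max_r\tilde R_r^2=O^*(\sqrt m)$. By symmetry among the live rows of block 1,
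$$\mathbb E\chi_r^2=O^*(\theta_im^{-1/2}).\tag{12}$$

Let $F:[1,\infty)\to[0,1]$ be 1-Lipschitz. Expand the first factor $y_r$ in $R_r-1=y_r^\top G_{-r}^{-1}y_r$. Each $i$ lands in $r$ with probability $1/b$ and with an independent sign $\sigma$, so
$$\mathbb E[(R-1)F(R)]=\frac1b\sum_i\mathbb E\big[(g_{i,r}+\sigma\chi_r)\,F(\tilde R_r+2\sigma\chi_r+g_{i,r})\big].$$
After averaging over $\sigma$, the expression in brackets differs from $\tilde g_iF(\tilde R_r+\tilde g_i)$ by at most $3\chi_r^2+\tilde g_i(2|\chi_r|+\chi_r^2)$. By (12),
$$\mathbb E[(R-1)F(R)]=\frac1b\sum_i\mathbb E\big[\tilde g_i\,F(\tilde R_r+\tilde g_i)\big]+\mathrm{negl}.$$
Taking $F=1$ gives the first inequality.

For the second, take $F(x)=1/(x+q)$. The left side equals $(M-1)/H$. On the right, average over the live rows $r$ of block 1. The quantity $F(\tilde R_r+\tilde g_i)$ is 1-Lipschitz in $1/\tilde R_r$, so Lemma B.2(a) lets us replace $\tilde R_r$ by an independent copy of $R$. Applying (2), and then concavity in $\tilde g_i$, gives
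$$\frac{M-1}H\le\frac1b\sum_i\frac{\gamma_i}{H+\gamma_i}+\mathrm{negl}.$$
Multiplying by $H=O^*(1)$ completes the proof. ∎

## E Proof of Lemma 2.4

Set $\beta_0=\tau^{0.6}$, $T=\tau^{-0.3}$ and $\Theta=\tau^{-0.35}$, and fix a constant integer $K$ with $T^K\ge m^2$. Partition each block into *groups* of between $\beta_0b$ and $2\beta_0b$ rows. Let $I_B$ be the set of coordinates hashed into the group $B$.

Call $i\in I_B$ **$B$-heavy** if $u_i^\top G_{-B}^{-1}u_i>T$, and **$B$-light** otherwise. Let $\mathcal H$ be the set of coordinates that are heavy for all $s$ of their groups.

**Step 1: few coordinates are heavy.** We claim that with probability $1-m^{-\omega(1)}$, every group $B$ satisfies
$$\sum_{i\in I_B}u_i^\top G_{-B}^{-1}u_i\le C|B|.\tag{13}$$
With the same probability, for every union $D$ of at most $K+1$ groups and all groups $B,B'\subseteq D$ in different blocks,
$$\#\{i\in I_B\cap I_{B'}:\ u_i^\top G_{-D}^{-1}u_i>T\}\le C\beta_0^2m/T.\tag{14}$$

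To see this, enlarge the set of omitted rows until it contains the same fraction $\beta\le\tau^{0.55}$ of each block. This only increases the left sides, and it puts us in the thinned model. Lemmas 2.1 and 3.1 apply there with $N,\mu=O(1)$.

The enlarged sum in (13) has mean $(|B|/b)\sum_i\gamma_i=O(|B|)$.

For (14), bound each indicator by $\min(1,u_i^\top G_{-D}^{-1}u_i/T)$. Coordinate $i$ lies in $I_B\cap I_{B'}$ with probability at most $4\beta_0^2$. Given this event, it has $s-2\ge1$ other entries. By Lemmas B.2(b) and 2.1, and by (2), its expected contribution is at most
$$\frac1T\cdot\frac1{h_i+1/\mu}+\beta\min(1,1/h_i)+\theta_i\,\mathrm{negl}=O(\theta_i/T).$$
The first two terms correspond to a fixed one of the other entries being live or dead. The sum therefore has mean $O(\beta_0^2m/T)$.

By Lemma B.1(c) and $U^\top U\preceq I$, changing column $l$ changes either sum by $O^*(\sqrt{\theta_l})$. By McDiarmid's inequality, a deviation of $m^{3/4}$ has probability $m^{-\omega(1)}$. A union bound over the polynomially many sums proves the claim.

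**Step 2: light coordinates are controlled.** Fix a group $B$. Condition on $I_B$, on all entries outside $B$, and on the positions of the $B$-heavy coordinates, and assume (13). The positions and signs of the $B$-light coordinates within $B$ are still independent and uniform. By (13), at least half of the rows of $B$ are *clean*, meaning that they contain no $B$-heavy coordinate.

Define
$$P=\sum_{i\ B\text{-light}}u_iu_i^\top,\qquad Q=P+\Theta G_{-B},\qquad w_i=Q^{-1/2}u_i,\qquad\delta=\tau^{0.05}.$$
Over the $B$-light coordinates, we have $\|w_i\|^2\le\delta$, $\sum w_iw_i^\top\preceq I$ and $\sum\|w_i\|^2\le\delta|B|$. Let $y'_r$ be the part of $y_r$ coming from these coordinates, and put $z_r=Q^{-1/2}y'_r$.

Let $B^*$ be either $B$ or its set of clean rows. We show that with probability $1-m^{-\omega(1)}$,
$$\Big\|\sum_{r\in B^*}z_rz_r^\top-\frac{|B^*|}{|B|}\sum_iw_iw_i^\top\Big\|\le\frac14.\tag{15}$$

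First apply (8) to the vectors $w_i1_{\{i\text{ lands in }B^*\}}$. By a Chernoff bound, we may also assume that $\sum_{i\in r}\|w_i\|^2\le\delta\log m$ for every row. Now fix the positions, so that the $z_r$ are independent Rademacher sums. By the subgaussian tail of such sums, $\|z_r\|^2\le\delta\log^3m$ except with probability $m^{-\omega(1)}$. Truncating at this level changes their total second moment matrix by $m^{-\omega(1)}$ in norm. A second application of (8), to the truncated vectors, proves (15).

On clean rows, $y'_r=y_r$, so (15) gives $\frac12P\preceq\sum_{r\in B}y_ry_r^\top+\frac14Q$. Rearranging, and then using (15) with $B^*=B$, we obtain
$$P\preceq\Theta G,\qquad\sum_{r\in B}y'_r(y'_r)^\top\preceq2\Theta G.\tag{16}$$

**Step 3: heavy coordinates form small trees.** Consider the bipartite graph joining each $i\in\mathcal H$ to its $s$ rows. We count paths and cycles by the sequence of groups that they visit. For a path, we include one further group of each end coordinate.

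Fix such a sequence, with union $D$. Condition on all entries outside $D$ and on the group of every entry. A coordinate of $\mathcal H$ lying between consecutive groups $B,B'$ satisfies
$$u_i^\top G_{-D}^{-1}u_i\ge u_i^\top G_{-B}^{-1}u_i>T.$$
It therefore belongs to the set in (14), which the conditioning determines. The required collisions involve distinct entries, so they are independent, and each has probability at most $1/(\beta_0b)$.

On the event (14), the expected number of paths through $K$ coordinates is thus at most
$$(s/\beta_0)^{K+1}\,(C\beta_0^2m/T)^K\,(\beta_0b)^{-(K-1)}=O(mT^{-K})=O(1/m).$$
Likewise, the expected number of cycles through $j$ coordinates is $O(T^{-j})$ for $2\le j\le K$. With probability $1-O(T^{-2})$, the graph is a forest with no path through $K$ coordinates.

Given (13), the number of $B$-heavy coordinates in a row of $B$ is binomial with mean at most $1$. With probability $1-m^{-\omega(1)}$, all these numbers are at most $\log m$. Every tree then has at most $J=(s\log m)^{K+1}$ vertices.

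Root each tree at a row, so that every coordinate has a child row. Let $\xi\in\mathbb R^n$ and $\eta=\sum_{i\in\mathcal H}a_i\xi_i$. By induction from the leaves, each $\xi_i$ with $i\in\mathcal H$ is a signed sum of distinct entries of $\eta$ in its tree. Hence
$$\|\xi_{\mathcal H}\|\le J\|\eta\|.\tag{17}$$

**Step 4: conclusion.** Take any $x$, and put $\xi=Ux$. Every coordinate outside $\mathcal H$ is light for some group. Summing the first bound in (16) over at most $s/\beta_0$ groups gives
$$\|\xi_{\mathcal H^c}\|^2\le s\tau^{-0.95}\,x^\top Gx.$$

In a row of $B$, the difference $Yx-\eta$ has two parts. The first comes from $B$-light coordinates, and the second bound in (16) controls it. The second comes from at most $\log m$ coordinates that are $B$-heavy but lie outside $\mathcal H$, and the last display controls it. Therefore
$$\|\eta\|^2\le C\tau^{-0.95}(\log m)\,x^\top Gx.$$
Since $J$ is polylogarithmic in $m$, (17) now gives $U^\top U\preceq\tau^{-0.96}G$. We also have $I-U^\top U\preceq G/(s\rho)$ by the definition of $G$. Adding these two inequalities yields $I\preceq\tau^{-0.97}G$.

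The total failure probability is $O(T^{-2})=O(\tau^{0.6})$. ∎
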